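\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Formation control with binary information:\\ an elementary convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the result of Jafarian and De Persis that strictly passive agents with full-rank input matrices, on a fixed connected undirected graph, converge exactly to a formation using only the signs of their relative position errors. We replace the non-smooth invariance principle in their proof by the derivative of one scalar, the product of position error and momentum. The argument covers reference velocities that are known to all agents, or known to a leader and generated by an observable skew-symmetric exosystem. It also covers their three settings with matched disturbances: constant disturbances with constant velocity, harmonic disturbances with known velocity, and an observer-based design for a restricted class of agents. In the harmonic setting the graph need not be a tree.
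\end{abstract}

\section{Introduction}
A formation controller has to bring mobile agents to prescribed relative positions and a common velocity by means of local measurements. With very coarse sensors, an agent may learn only the sign of each component of its position error relative to a neighbor. Jafarian and De Persis \cite{JD} proved that this suffices for exact convergence of strictly passive agents. Their feedback is discontinuous, and their proof uses the stability theory of differential inclusions. Our purpose is to obtain the same conclusions by calculus along a single trajectory.

\medskip\noindent{\it Literature review.}
The passivity approach to coordination is developed in \cite{arcak,BAW}, and the recovery of a leader's velocity in \cite{BAW08,BAW}. Quantized measurements are treated in \cite{DJ}, and binary measurements for double integrators in \cite{JDacc}. The proofs in \cite{JD} are the only ones we know for the statements considered here. Like the coordination analysis in \cite{DJ}, they compute a set-valued derivative from Clarke's gradient, invoke the invariance principle of \cite{BC}, and then study a largest weakly invariant set.

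For smooth couplings one can instead use Barbalat's lemma to show that the input tends to zero \cite{BAW08}. With binary feedback that assertion is false (Remark~\ref{r:switch}). The Barbalat-type results for non-smooth systems in \cite{FKD} show that the dissipation vanishes, but here the dissipation does not involve the positions.

Our auxiliary function is classical. The product of position and momentum is the virial of Clausius, and such cross terms appear in the stability methods of Chetaev and Matrosov. They are used for smooth formation control in \cite{SS} and for a double integrator under relay feedback in \cite{orlov}.

\medskip\noindent{\it Main contribution.}
The main result of \cite{JD} is spread over four propositions and two corollaries. We prove all six, with the same controllers and the same numbering, under the standing assumptions of that paper (recalled in Section~\ref{s:prelim}). All comparisons refer to its arXiv version.

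The idea is to multiply the input by the position error \emph{before} passing to the limit. Let $\tilde z$ be the error on the edges, $e$ the error relative to agent $1$, and $\hat u$ the binary feedback. However fast $\hat u$ switches, the product $e^\top\hat u=-\|\tilde z\|_1$ is Lipschitz in time. In the absence of disturbances, the energy estimate of \cite{JD} provides a momentum $m\to0$ with $\dot m=\hat u+o(1)$. Hence
\[
e^\top m\to0,\qquad \frac{d}{dt}(e^\top m)=-\|\tilde z\|_1+o(1),
\]
and this forces $\tilde z\to0$. Subtracting a linear function of $m$ from the velocity estimates then removes the switching input from their equations.

No generalized gradient, set-valued derivative, invariance principle or compactness theorem for solutions is needed. They are replaced by one calculus lemma, which we prove. The only fact about differential inclusions that we quote is local existence. For harmonic disturbances with known velocity, one more product rule replaces the inversion of the edge Laplacian and the trigonometric integrals of \cite{JD}, so the tree assumption disappears.

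Section~\ref{s:prelim} describes the model. Section~\ref{s:analysis} contains the central argument and the results without disturbances. Sections~\ref{s:dist} and~\ref{s:obs} apply the argument to the two designs for disturbance rejection, and Section~\ref{s:concl} concludes.

\medskip\noindent{\it Notation.}
The Euclidean norm is $\|\cdot\|$ and the Kronecker product is $\otimes$. Omitting the agent index stacks vectors and forms block-diagonal matrices. Limits are taken as $t\to\infty$, and relations involving derivatives hold almost everywhere. The symbol $o(1)$ stands for a signal that tends to zero after modification on a null set. A signal is called Lipschitz if it has one Lipschitz constant on all of $[0,\infty)$.

\section{Preliminaries}\label{s:prelim}
\subsection{The multi-agent system}
Let $B$ be an oriented incidence matrix of a connected undirected graph with $N$ nodes and $M$ edges, and put $D=B\otimes I_p$. Agent $i$ has position $x_i\in\R^p$, state $\xi_i\in\R^{n_i}$ and dynamics
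\begin{equation}\label{agent}
\dot x_i=y_i+v_i^r,\qquad
\dot\xi_i=f_i(\xi_i)+g_i(\xi_i)(u_i+d_i),\qquad y_i=h_i(\xi_i).
\end{equation}
Here $v_i^r$, $u_i$ and $d_i$ are its reference velocity, control and disturbance, all in $\R^p$. The maps $f_i,g_i,h_i$ are locally Lipschitz, $f_i$ and $h_i$ vanish at $0$, and $g_i(0)$ has full column rank. Strict passivity means that, for all $\xi_i$ and all $\nu\in\R^p$,
\begin{equation}\label{passive}
\nabla S_i(\xi_i)^\top\big(f_i(\xi_i)+g_i(\xi_i)\nu\big)\le -W_i(\xi_i)+h_i(\xi_i)^\top\nu ,
\end{equation}
where $S_i$ is $C^1$, positive definite and radially unbounded, and $W_i$ is continuous and positive definite. We write $S=\sum_iS_i$ and $W=\sum_iW_i$.

\subsection{Problem statement}
A constant vector $x_0^*\in\R^{pN}$ specifies the desired shape, and $\tilde z=D^\top(x-x_0^*)$ is the formation error. Given a velocity $v^*(t)$, the task is to achieve
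\begin{equation}\label{goal}
\tilde z\to0,\qquad \dot x_i-v^*\to0\quad(i=1,\dots,N).
\end{equation}
The controllers of \cite{JD} all have the form
\[
u=\hat u-\hat d,\qquad \hat u=-D\sign\tilde z ,
\]
where the sign acts componentwise and $\hat d$ is an estimate of $d$. We set $\tilde d=\hat d-d$. Without disturbances, $\hat d=\tilde d=0$.

In the case of \emph{known} velocity, $v_i^r=v^*$ for every $i$. In the case of \emph{unknown} velocity, only the leader uses $v_1^r=v^*$. It is then assumed that
\[
v^*=\Gamma^vw^v,\qquad \dot w^v=\Phi w^v,\qquad \Phi^\top=-\Phi,
\]
and the followers run the internal models
\[
\dot\eta_i=\Phi\eta_i+(\Gamma^v)^\top\hat u_i,\qquad v_i^r=\Gamma^v\eta_i\qquad(i=2,\dots,N).
\]

\section{Analysis}\label{s:analysis}
Let $\tilde\eta$ stack the errors $\eta_i-w^v$ for $i\ge2$, and set
\[
\tilde\Phi=I_{N-1}\otimes\Phi,\qquad
\tilde\Gamma=\begin{pmatrix}0\\ I_{N-1}\otimes\Gamma^v\end{pmatrix},
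\]
where the $p$ zero rows belong to the leader. Every closed loop in this paper contains the equations
\begin{equation}\label{loop}
\begin{aligned}
\dot{\tilde z}&=D^\top(y+\tilde\Gamma\tilde\eta),\\
\dot\xi&=f(\xi)+g(\xi)(\hat u-\tilde d),\\
\dot{\tilde\eta}&=\tilde\Phi\tilde\eta+\tilde\Gamma^\top\hat u,
\end{aligned}
\end{equation}
with $\tilde z$ in the range of $D^\top$. For known velocity, $\tilde\eta$ has dimension zero and all conditions on $\Gamma^v,\Phi$ are void. In both cases $(\tilde z,\xi,\tilde\eta)\to0$ implies (\ref{goal}).

As in \cite{JD}, we work with Krasovskii solutions. These are the locally absolutely continuous functions that satisfy the equations for almost every $t$ with $\hat u=-Ds$, for some $s=s(t)$ in
\[
\mathcal K\sign\tilde z=\{s:\ \|s\|_\infty\le1,\ s^\top\tilde z=\|\tilde z\|_1\}.
\]
Equivalently, $s_k=\sign\tilde z_k$ for each nonzero scalar component $\tilde z_k$, and $s_k\in[-1,1]$ for the others. An upper semicontinuous inclusion with nonempty compact convex values has a local solution from every point \cite[\S7]{filippov}, and our closed loops are of this type. Solutions are taken to be maximal. A bounded one is defined on $[0,\infty)$: its derivative is bounded, so at a finite endpoint it would have a limit and could be continued.

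Summing edge differences along a path from node $1$ to each node $i$ gives a constant matrix $E$ such that $(ED^\top a)_i=a_i-a_1$ for all $a\in\R^{pN}$. The position error relative to agent $1$ is $e=E\tilde z$. It satisfies $D^\top e=\tilde z$, and therefore
\begin{equation}\label{key}
e^\top\hat u=-\tilde z^\top s=-\|\tilde z\|_1 .
\end{equation}

Part (i) of the first lemma is Barbalat's lemma with a vanishing remainder, as in \cite{MS}, and part (ii) is of Landau--Hadamard type. The averaging proof is the one used in \cite{FW}.

\begin{lemma}\label{l:calc}
Let $a:[0,\infty)\to\R^n$ be locally absolutely continuous with $\dot a=b+o(1)$. Then $b\to0$ under either of these conditions:
\begin{itemize}
\item[(i)] $a$ has a finite limit and $b$ is uniformly continuous;
\item[(ii)] $a$ is bounded and $b$ is Lipschitz with $\dot b=o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
For each fixed $T>0$,
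\[
b(t)=\frac{a(t+T)-a(t)}{T}+\frac1T\int_t^{t+T}\big(b(t)-b(\tau)\big)\,d\tau+o(1).
\]
Under (i) the first term tends to zero, and the second is uniformly small if $T$ is small. Under (ii) the second term tends to zero, and the first is uniformly small if $T$ is large.
\end{proof}

The energy function below is that of \cite{JD}. We differentiate it by the usual argument for convex functions \cite[Lemme 3.3]{brezis}.

\begin{lemma}\label{l:energy}
Along (\ref{loop}), the function $V=\|\tilde z\|_1+S(\xi)+\frac12\|\tilde\eta\|^2$ is locally absolutely continuous and $\dot V\le-W(\xi)-y^\top\tilde d$.
\end{lemma}
\begin{proof}
Each summand is a locally Lipschitz function of the state, which gives the first claim. The function $\tau\mapsto\|\tilde z(\tau)\|_1-s(t)^\top\tilde z(\tau)$ is nonnegative and vanishes at $\tau=t$. Its derivative there, which exists for almost every $t$, is thus zero. So
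\[
\tfrac{d}{dt}\|\tilde z\|_1=s^\top\dot{\tilde z}=-\hat u^\top(y+\tilde\Gamma\tilde\eta).
\]
Now add $\dot S\le-W+y^\top(\hat u-\tilde d)$, from (\ref{passive}), and $\tilde\eta^\top\dot{\tilde\eta}=\hat u^\top\tilde\Gamma\tilde\eta$, from skew-symmetry.
\end{proof}

Fix a matrix $L$ with $Lg(0)=I$. Define the momentum and the corrected estimation error by
\[
m=L\xi\in\R^{pN},\qquad \zeta=\tilde\eta-\tilde\Gamma^\top m .
\]
The next lemma is the central step.

\begin{lemma}\label{l:main}
Consider a bounded solution of (\ref{loop}) on $[0,\infty)$ for which $\tilde d$ is bounded and Lipschitz and $\int_0^\infty W(\xi)\,dt<\infty$. Then:
\begin{itemize}
\item[(a)] $\xi\to0$, hence $m\to0$ and $y\to0$, and
\begin{equation}\label{mz}
\dot m=\hat u-\tilde d+o(1),\qquad
\dot\zeta=\tilde\Phi\zeta+\tilde\Gamma^\top\tilde d+o(1);
\end{equation}
\item[(b)] $\|\tilde z\|_1+e^\top\tilde d\to0$;
\item[(c)] if $\tilde d\to0$ and $(\Gamma^v,\Phi)$ is observable, then $(\tilde z,\xi,\tilde\eta)\to0$.
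\end{itemize}
\end{lemma}
\begin{proof}
The right-hand side of (\ref{loop}) is bounded, so $\tilde z,\xi,\tilde\eta,e,m,\zeta$ are bounded and Lipschitz.

(a) Lemma~\ref{l:calc}(i) with $a(t)=\int_0^tW(\xi)$ gives $W(\xi)\to0$. Since $\xi$ is bounded and $W$ is continuous and positive definite, $\xi\to0$. Thus $Lf(\xi)\to0$ and $Lg(\xi)\to I$, which gives the formula for $\dot m$. In $\dot\zeta=\dot{\tilde\eta}-\tilde\Gamma^\top\dot m$ the input $\hat u$ cancels, and $\tilde\eta=\zeta+o(1)$ gives the second formula.

(b) We have $e^\top m\to0$. By (\ref{key}) and (\ref{mz}),
\[
\tfrac{d}{dt}(e^\top m)=\dot e^\top m+e^\top\dot m=-\big(\|\tilde z\|_1+e^\top\tilde d\big)+o(1).
\]
The expression in parentheses is Lipschitz, so Lemma~\ref{l:calc}(i) applies.

(c) By (b), $\tilde z\to0$, so $e\to0$. The first block of $\tilde\Gamma$ is zero, hence
\[
\dot e=ED^\top(y+\tilde\Gamma\tilde\eta)=\tilde\Gamma\zeta+o(1),\qquad \dot\zeta=\tilde\Phi\zeta+o(1).
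\]
In the sequence of Lipschitz signals $e,\ \tilde\Gamma\zeta,\ \tilde\Gamma\tilde\Phi\zeta,\ \tilde\Gamma\tilde\Phi^2\zeta,\dots$, each is therefore the derivative of its predecessor up to $o(1)$. By Lemma~\ref{l:calc}(i) and induction, all of them tend to zero. The observability matrix of $(\tilde\Gamma,\tilde\Phi)$ has full column rank, so $\zeta\to0$ and $\tilde\eta\to0$.
\end{proof}

\subsection{Known reference velocity}
\begin{proposition}\label{p1}
Suppose that $v^*$ is known to all agents and $\tilde d=0$. Then every solution of (\ref{loop}) is defined on $[0,\infty)$ and $(\tilde z,\xi)\to0$.
\end{proposition}
\begin{proof}
Lemma~\ref{l:energy} gives $V(t)+\int_0^tW(\xi)\le V(0)$. Since $V$ is nonnegative and radially unbounded, the solution is bounded and $W(\xi)$ is integrable. Apply Lemma~\ref{l:main}(a) and (b).
\end{proof}

\begin{remark}\label{r:switch}
The input itself need not tend to zero. For two scalar agents with $\dot\xi_i=-\xi_i+u_i$ and $y_i=\xi_i$, we have $\ddot{\tilde z}=-\dot{\tilde z}-2s$. The function $Q=2|\tilde z|+\frac12\dot{\tilde z}^2$ satisfies $\dot Q=-\dot{\tilde z}^2\ge-2Q$. If $Q(0)>0$, then $Q$ never vanishes, so the zeros of $\tilde z$ are isolated and $|\hat u_i|=1$ almost everywhere. This is why Lemma~\ref{l:calc} is applied to $e^\top m$ rather than to $m$.
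\end{remark}

\subsection{Unknown reference velocity}
\begin{proposition}\label{p2}
Suppose that $\Phi$ is skew-symmetric, $(\Gamma^v,\Phi)$ is observable and $\tilde d=0$. Then every solution of (\ref{loop}) is defined on $[0,\infty)$ and $(\tilde z,\xi,\tilde\eta)\to0$.
\end{proposition}
\begin{proof}
Again $V(t)+\int_0^tW(\xi)\le V(0)$, so Lemma~\ref{l:main}(c) applies.
\end{proof}

\section{Formation control with matched disturbances}\label{s:dist}
Let $d_i=\Gamma_i^dw_i^d$, where $\dot w_i^d=\Phi_i^dw_i^d$ and $\Phi_i^d$ is skew-symmetric. The first compensator of \cite{JD} is
\[
\dot\theta_i=\Phi_i^d\theta_i+(\Gamma_i^d)^\top y_i,\qquad \hat d_i=\Gamma_i^d\theta_i\qquad(i=1,\dots,N).
\]
With $\tilde\theta=\theta-w^d$, the closed loop consists of (\ref{loop}) and
\begin{equation}\label{theta}
\dot{\tilde\theta}=\Phi^d\tilde\theta+(\Gamma^d)^\top y,\qquad \tilde d=\Gamma^d\tilde\theta .
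\end{equation}
A set is weakly invariant if from each of its points some solution remains in it. The last assertion below is included to recover the full statement in \cite{JD}. Nothing else in this paper depends on it.

\begin{proposition}\label{p3}
Let $\Phi$ and all $\Phi_i^d$ be skew-symmetric. Every solution of (\ref{loop}), (\ref{theta}) is bounded and satisfies the hypotheses of Lemma~\ref{l:main}, hence its conclusions (a) and (b). It converges to the largest subset of $\{\xi=0\}$ that is weakly invariant for
\begin{equation}\label{limit}
\begin{aligned}
\dot{\tilde z}&=D^\top\tilde\Gamma\tilde\eta,&
\dot{\tilde\eta}&=\tilde\Phi\tilde\eta-\tilde\Gamma^\top Ds,\\
\dot{\tilde\theta}&=\Phi^d\tilde\theta,&
0&=Ds+\Gamma^d\tilde\theta,\qquad s\in\mathcal K\sign\tilde z .
\end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
Since $\tilde\theta^\top\dot{\tilde\theta}=y^\top\tilde d$, Lemma~\ref{l:energy} gives $\frac{d}{dt}(V+\frac12\|\tilde\theta\|^2)\le-W(\xi)$. So the solution is bounded, $W(\xi)$ is integrable, and by (\ref{theta}) $\tilde d$ is bounded and Lipschitz.

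For the last assertion, let $\Omega$ be the set of limit points of $(\tilde z,\tilde\eta,\tilde\theta)$. This bounded signal converges to $\Omega$, and $Y=(\tilde z,\zeta,\tilde\theta)$ has the same limit points. By Lemma~\ref{l:main}(a), $\dot Y=AY+o(1)$ for the linear map
\[
AY=\big(D^\top\tilde\Gamma\zeta,\ \tilde\Phi\zeta+\tilde\Gamma^\top\Gamma^d\tilde\theta,\ \Phi^d\tilde\theta\big).
\]
Variation of constants gives $Y(t+T)-\exp(AT)Y(t)\to0$ for each $T>0$. Hence $\exp(AT)\Omega\subseteq\Omega$. These linear trajectories solve (\ref{limit}) provided that $\Gamma^d\tilde\theta\in-D\,\mathcal K\sign\tilde z$ on $\Omega$, which we now check.

The input $\hat u$ lies in the compact convex set $U=\{-Ds:\|s\|_\infty\le1\}$. Average $\tilde d+\dot m=\hat u+o(1)$ over $[t,t+T]$ and use $m\to0$. This gives $\limsup\dist(\tilde d(t),U)\le cT$, where $c$ is a Lipschitz constant of $\tilde d$. As $T$ is arbitrary, at each point of $\Omega$ we have $\Gamma^d\tilde\theta=-Ds$ with $\|s\|_\infty\le1$. At that point Lemma~\ref{l:main}(b) gives $\|\tilde z\|_1=e^\top Ds=\tilde z^\top s$, so $s\in\mathcal K\sign\tilde z$.
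\end{proof}

\noindent{\it Case I: constant disturbances and constant reference velocity.}

\begin{corollary}\label{c1}
Let $\Phi=0$ and $\Phi^d=0$, and let $\Gamma^v$ be nonsingular. Then every solution of (\ref{loop}), (\ref{theta}) satisfies $(\tilde z,\xi,\tilde\eta,\tilde d)\to0$. Moreover, $\tilde\theta_i\to0$ whenever $\Gamma_i^d$ is nonsingular. If this holds for all $i$, the solution converges to the origin.\footnote{Case I of \cite{JD} assumes that $\Gamma_i^d$ is nonsingular for all $i$, although the corollary there lists only $i\ge2$. The index $1$ is needed for $\tilde\theta_1\to0$, since $\Gamma_1^d=0$ leaves $\tilde\theta_1$ constant.}
\end{corollary}
\begin{proof}
Here $\dot{\tilde d}=\Gamma^d(\Gamma^d)^\top y=o(1)$. Since $\sum_i\hat u_i=0$, (\ref{mz}) gives
\[
\dot\zeta=\tilde\Gamma^\top\tilde d+o(1),\qquad
\frac{d}{dt}\sum_im_i=-\sum_i\tilde d_i+o(1).
\]
By Lemma~\ref{l:calc}(ii), $\tilde\Gamma^\top\tilde d\to0$ and $\sum_i\tilde d_i\to0$. The first limit gives $\tilde d_i\to0$ for $i\ge2$, and the second then gives $\tilde d_1\to0$. The pair $(\Gamma^v,0)$ is observable, so Lemma~\ref{l:main}(c) applies. The claim about $\tilde\theta_i$ follows from $\tilde d_i=\Gamma_i^d\tilde\theta_i$.
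\end{proof}

\noindent{\it Case II: harmonic disturbances and known reference velocity.}

\begin{corollary}\label{c2}
Suppose that $v^*$ is known to all agents and that every $\Phi_i^d$ is skew-symmetric and nonsingular. Then every solution of (\ref{loop}), (\ref{theta}) satisfies $(\tilde z,\xi)\to0$.
\end{corollary}
\begin{proof}
We already have $\xi\to0$. Now $\dot{\tilde z}=D^\top y=o(1)$, so the derivatives of $e$ and $\|\tilde z\|_1$ are $o(1)$. The bounded signal $q=\Gamma^d(\Phi^d)^{-1}\tilde\theta$ satisfies $\dot q=\tilde d+o(1)$. By Lemma~\ref{l:main}(b),
\[
\tfrac{d}{dt}(e^\top q)=e^\top\tilde d+o(1)=-\|\tilde z\|_1+o(1).
\]
Lemma~\ref{l:calc}(ii) gives $\tilde z\to0$.
\end{proof}

\begin{remark}
Corollary 2 of \cite{JD} is a special case. It assumes a tree, matrices $\Phi_i^d$ made of $2\times2$ skew-symmetric blocks with nonzero frequencies, and block-diagonal $\Gamma_i^d$. A remark there says that cycles can be allowed under conditions on the frequencies. The proof above shows that nonzero frequencies suffice on every connected graph.
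\end{remark}

\section{The observer-based design for velocity tracking and disturbance rejection}\label{s:obs}
The second compensator of \cite{JD} is intended for agents such that
\begin{equation}\label{class}
g_i\ \text{is constant},\qquad y_i=\xi_i,\qquad W_i(\xi_i)\ge\|\xi_i\|^2 .
\end{equation}
The disturbances are generated as before, except that $\Phi_i^d$ need not be skew-symmetric. The estimate $\hat d_i=\Gamma_i^d\theta_i$ comes from the observer
\[
\dot\theta_i=\Phi_i^d\theta_i+G_i^d(y_i-\hat\xi_i),\qquad
\dot{\hat\xi}_i=f_i(y_i)+g_i(u_i+\hat d_i)+H_i(y_i-\hat\xi_i).
\]
With $\tilde\xi_i=\xi_i-\hat\xi_i$, the closed loop consists of (\ref{loop}) and
\begin{equation}\label{obs}
\frac{d}{dt}\begin{pmatrix}\tilde\xi_i\\ \tilde\theta_i\end{pmatrix}
=\begin{pmatrix}-H_i&-g_i\Gamma_i^d\\ G_i^d&\Phi_i^d\end{pmatrix}
\begin{pmatrix}\tilde\xi_i\\ \tilde\theta_i\end{pmatrix},
\qquad \tilde d_i=\Gamma_i^d\tilde\theta_i .
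\end{equation}
If $(\Gamma_i^d,\Phi_i^d)$ is observable, there are gains $H_i,G_i^d$ that make this matrix Hurwitz. Indeed, with zero gains $\tilde\xi_i\equiv0$ forces $\Gamma_i^d\tilde\theta_i\equiv0$ and hence $\tilde\theta_i\equiv0$. The system is thus observable from $\tilde\xi_i$, and pole placement by output injection applies.

\begin{proposition}\label{p4}
Assume (\ref{class}). Let $\Phi$ be skew-symmetric,\footnote{Proposition 4 of \cite{JD} does not repeat this earlier assumption, but its proof uses it. It cannot simply be omitted: for $p=1$ and $\Phi=\Gamma^v=1$, the solution of $\dot{\tilde\eta}_i=\tilde\eta_i+\hat u_i$ diverges if $\tilde\eta_i(0)>M$.} let $(\Gamma^v,\Phi)$ and all $(\Gamma_i^d,\Phi_i^d)$ be observable, and choose any gains for which the matrices in (\ref{obs}) are Hurwitz. Then every solution of (\ref{loop}), (\ref{obs}) is defined on $[0,\infty)$ and converges to the origin.
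\end{proposition}
\begin{proof}
By (\ref{obs}), the signals $\tilde\xi$, $\tilde\theta$, $\tilde d$ and $\dot{\tilde d}$ decay exponentially. Lemma~\ref{l:energy} and (\ref{class}) give
\[
\dot V\le-W(\xi)-\xi^\top\tilde d\le-\tfrac12W(\xi)+\tfrac12\|\tilde d\|^2 .
\]
After integration, the solution is bounded and $W(\xi)$ is integrable. Apply Lemma~\ref{l:main}(c).
\end{proof}

\section{Conclusion}\label{s:concl}
The convergence results of \cite{JD} follow from their energy inequality, the identity $e^\top\hat u=-\|\tilde z\|_1$ and one averaging lemma. The same argument removes the tree assumption for harmonic disturbances with known reference velocity. Like the original proof, it concerns fixed undirected graphs and gives no rate of convergence. Rates under additional assumptions on $W$, and time-varying graphs, are natural next questions.

\end{document}
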